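# When Repetition Harm Can Be Undone in a Frozen Tabular Foundation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An exactly pretrained prior-data fitted network counts a repeated input once per reading, so repeated measurements can harm it. Can a user who does not know the prior recover the correct prediction just by calling the network? We show that the IID prediction rule determines the repeated-measurement rule, even though pretraining never encounters a tie. We then characterize the minimax error of such a repair, at every table, by one polynomial approximation problem. Suppose covariate densities differ across tasks by at most a factor $\kappa$, and the table has $s$ more rows than distinct inputs. Repair has two sharp thresholds. It needs $(\kappa-1)s+O(s^{1/3})$ spare context rows, and it needs log-probabilities accurate to $\exp\{-(\frac{\pi}{2}(\kappa-\kappa^{-1})+o(1))s\}$. Both are attained by adding more repetition and extrapolating back. For a fixed table, a network with error $\varepsilon$ permits repair with error $\varepsilon^{(4/\pi)\arctan(1/\kappa)+o(1)}$ and no better. Letting the network also predict covariates replaces $\kappa$ by $\sqrt\kappa$ in these results.

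## 1 Introduction

A tabular foundation model (TFM) usually reaches its user as a frozen predictor. The user chooses the context, but often cannot inspect the pretraining prior or retrain the model. Many TFMs are prior-data fitted networks (PFNs), whose training target is the posterior predictive distribution for IID rows (Müller et al., 2022). Kobialka et al. (2026) show that common PFN priors couple the covariate distribution to the response mechanism, so that covariates act as evidence about responses.

Liu et al. (2026) identify a consequence for repeated measurements. When several *readings* are taken at one *site*, the IID posterior counts the site's covariates once per reading, whereas the correct posterior counts them once. They prove that this can make additional readings harmful under exact inference. The remedies they test are partial: averaging discards counts and within-site variation, and resetting an internal row count gives up useful gains.

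A user is not restricted to one call on one version of the table, however. For example, Strebl and Jahn (2026) extract posterior covariances from a frozen TFM by appending copies of observed rows. This suggests a question that the works above leave open:

> *Can any sequence of calls to a frozen IID predictor recover the correct prediction for repeated measurements, and how long and how accurate must the calls be?*

We first show that the information is present (Section 2). Two priors with the same IID rule on tables without ties have the same repeated-measurement rule.

We then determine how hard it is to extract (Section 3). Appending unlabeled copies of the sites raises the exponent of the covariate likelihood in a controlled way, and a linear program extrapolates that exponent back to one. A matching lower bound covers all adaptive and randomized procedures, at every table. Together the bounds give sharp thresholds in context length and in accuracy.

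Finally, we examine other remedies (Section 4). Rearranging the table cannot improve the worst-case error by more than a constant factor. Predicting covariates does help, by a quantifiable amount.

Several ingredients have precedents. Worsening a bias and extrapolating back is the idea of SIMEX (Cook and Stefanski, 1994). Pairing polynomial approximation with moment matching is standard in minimax theory (Wu and Yang, 2019; Polyanskiy and Wu, 2019). Power laws for analytic extrapolation appear in Demanet and Townsend (2019) and Trefethen (2020), and for completely monotone functions in Brown and Grabovsky (2024). The location of our context threshold comes from the classical theory of incomplete polynomials (Lorentz, 1977; Saff and Varga, 1978; Kemperman and Lorentz, 1979; von Golitschek, 1980). To our knowledge, the identification result, the two-sided reduction from black-box repair and the accuracy threshold are new.

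## 2 Setup and Identification

**Tasks and the two prediction rules.** Covariates lie in $[0,1]^d$. Responses lie in a finite set $\mathcal Y\subset[0,1]$ containing $0$ and $1$, such as class labels or histogram bins. A task $\theta\sim\Pi$ has a positive covariate density $p_\theta(x)$, positive response probabilities $p_\theta(y\mid x)$ and regression function $f_\theta(x)=\sum_y y\,p_\theta(y\mid x)$. All are jointly measurable. For a context $\mathcal S$, pretraining targets the *IID rule*

$$
q_\Pi(y\mid x,\mathcal S)\propto\int p_\theta(x)p_\theta(y\mid x)\prod_{(x',y')\in\mathcal S}p_\theta(x')p_\theta(y'\mid x')\,\Pi(d\theta).
$$

The observed table has distinct sites $X_1,\dots,X_m$ and readings $Y_{ij}$, $j\le r_i$. It has $n=\sum_i r_i$ rows, of which $s=n-m\ge1$ are *surplus rows*. The query $x_*$ is not a site and, as in pretraining, is drawn from the task. With $L_Y=\prod_{i,j}p_\theta(Y_{ij}\mid X_i)$, the correct posterior and prediction are

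$$
\Pi_{\rm rep}(d\theta)\propto p_\theta(x_*)\prod_i p_\theta(X_i)\,L_Y\,\Pi(d\theta),
\qquad
\widehat f_{\rm rep}=\int f_\theta(x_*)\,\Pi_{\rm rep}(d\theta).
$$

The IID posterior has the extra factor $\prod_i p_\theta(X_i)^{r_i-1}$. In the gain–cost identity of Liu et al. (2026), $\widehat f_{\rm rep}$ keeps the whole measurement gain and pays no mismatch cost.

**Pretraining determines the answer at ties.** The pretraining loss fixes $q_\Pi$ only almost everywhere, and repeated covariates have probability zero. Nor does $q_\Pi$ identify $\Pi$: under a product prior it ignores the covariate distribution entirely. It nevertheless identifies what we need.

**Proposition 1 (Identification).** *Suppose the tasks of $\Pi$ and $\Pi'$ satisfy $p_\theta(x)\le\bar p(x)$ for a finite measurable function $\bar p$. Suppose $q_\Pi=q_{\Pi'}$ for every context size, all responses and almost all covariates. Then, for all counts and readings, the two priors give the same $\widehat f_{\rm rep}$ at almost all sites and queries.*

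The proof is in Appendix A.2.

**Black-box repair.** For $\kappa>1$, let $\mathcal P_\kappa$ contain the priors whose tasks satisfy $\kappa^{-1/2}\le p_\theta(x)\le\kappa^{1/2}$. One row's covariates can then change the odds between two tasks by at most a factor $\kappa$.

A network $\tilde q$ with $K$ *spare rows* accepts contexts of at most $n+K$ rows. It is *$\varepsilon$-accurate* if $|\log\tilde q-\log q_\Pi|\le\varepsilon$ for all such contexts, queries and responses. A *repair* $\mathcal A$ knows the table, $x_*$, $\kappa$, $K$ and $\varepsilon$, but not $\Pi$. It makes any finite number of adaptive, possibly randomized calls on contexts of its choice, and returns a number. At the given table and query, the minimax error is

$$
\mathcal E(K,\varepsilon)=\inf_{\mathcal A}\ \sup_{\Pi\in\mathcal P_\kappa}\ \sup_{\tilde q\ \varepsilon\text{-accurate}}\mathbb E\,|\mathcal A-\widehat f_{\rm rep}|.
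$$

The expectation is over the repair's randomness.

## 3 When Repair Is Possible

**One scalar problem governs every table.** For a real polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. Define

$$
\Phi_\kappa(s,K,\varepsilon)=\inf_{\deg g\le K}\Big\{\max_{\kappa^{-2}\le v\le1}|1-v^sg(v)|+\varepsilon\|g\|_1\Big\}.
$$

**Theorem 1 (Minimax repair error).** *For every table, query, $K\ge0$ and $\varepsilon>0$,*

$$
\tfrac1{81}\,\Phi_\kappa(s,K,\varepsilon)\le\mathcal E(K,\varepsilon)\le\tfrac12\,\Phi_\kappa\big(s,K,2(K+1)\varepsilon\big).
$$

The bounds depend on the table only through $s$. The dimension, the observed readings and the allocation of surplus rows to sites play no role. The proof is in Appendices A.3 and A.4.

**Repair by adding repetition.** Put $u_i=p_\theta(X_i)/\sqrt\kappa$ and $\mathbf s=(r_i-1)_{i\le m}$. Let $\nu$ be the law of $(u,f)$ under $\Pi_{\rm rep}$, where $f=f_\theta(x_*)$. We use multi-index notation for powers of $u$. The upper bound is attained in two steps.

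1. For each $k\in\mathbb N_0^m$ with $|k|\le K$, append $k_i$ unlabeled rows at site $i$. The IID prediction at $x_*$ becomes
$$
a_k=\frac{\int u^{\mathbf s+k}f\,d\nu}{\int u^{\mathbf s+k}\,d\nu}.
$$
Leave-one-out calls on labeled tables give an estimate $\tilde a_k$ within $\delta=(K+1)\varepsilon$ of $a_k$ (Appendix A.1).

2. Minimize and maximize $\int f\,d\nu$ over probability measures on $[\kappa^{-1},1]^m\times[0,1]$, subject to the linear constraints
$$
\Big|\int u^{\mathbf s+k}(f-\tilde a_k)\,d\nu\Big|\le\delta\int u^{\mathbf s+k}\,d\nu,\qquad |k|\le K.\tag{1}
$$
Return the midpoint of the two values.

The network reveals only ratios. Comparing two candidate priors therefore multiplies their covariate likelihoods, which is why the interval in $\Phi_\kappa$ starts at $\kappa^{-2}$.

### 3.1 Each Surplus Row Takes $\kappa-1$ Spare Rows to Cancel

Write $\mathcal E(K,0^+)=\lim_{\varepsilon\downarrow0}\mathcal E(K,\varepsilon)$.

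**Proposition 2 (Context threshold).**

*(a) If $K\le(\kappa-1)s-2\kappa s^{1/3}$, then $\mathcal E(K,0^+)\ge1/162$.*

*(b) If $\Delta=\log\{(s+K)/(\kappa s)\}>0$, then $\mathcal E(K,0^+)\le\frac12\exp(-\frac34s\Delta^{3/2})$.*

*(c) For fixed $s$, $\mathcal E(K,0^+)=\{(\kappa-1)/(\kappa+1)\}^{K+o(K)}$ as $K\to\infty$.*

At $K=(\kappa-1)s+ts^{1/3}$ with $t>0$, the bound in (b) tends to $\frac12\exp\{-\frac34(t/\kappa)^{3/2}\}$ as $s\to\infty$. The transition therefore has width $O(s^{1/3})$. With many readings per site, the context must be about $\kappa$ times as long as the table. The proof is in Appendix B.1.

### 3.2 The Required Precision Grows Linearly with the Surplus

Write $\mathcal E(\infty,\varepsilon)=\inf_K\mathcal E(K,\varepsilon)$, and set

$$
\gamma_\kappa=\frac\pi2\Big(\kappa-\frac1\kappa\Big),\qquad
\alpha_\kappa=\frac4\pi\arctan\frac1\kappa.
$$

**Proposition 3 (Accuracy threshold).**

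*(a) If $0<\gamma<\gamma_\kappa$, then $\mathcal E(\infty,e^{-\gamma s})\ge1/162$ for all $s\ge s_0(\kappa,\gamma)$.*

*(b) If $\gamma>\gamma_\kappa$, there is $C=C(\kappa,\gamma)$ such that $\mathcal E(K,e^{-\gamma s})\le Ce^{-s/C}$ whenever $K\ge Cs$.*

*(c) For fixed $s$, $\mathcal E(K,\varepsilon)=\varepsilon^{\alpha_\kappa+o(1)}$ as $\varepsilon\downarrow0$ with $K/\log(1/\varepsilon)\to\infty$.*

The proof is in Appendix B.2.

Accuracy is much the more demanding resource. Liu et al. (2026) often use twelve sites with 64 readings each, so $s=756$. At $\kappa=2$, the context threshold roughly doubles the table. But a network accurate to $10^{-700}$ still leaves a worst-case error of at least $1/162$, at any context length.

## 4 Other Remedies and Their Limits

**Rearranging the table gains at most a constant factor.** Subsampling readings, averaging them to values in $\mathcal Y$, and ensembling such fits all use $K=0$. Since $\Phi_\kappa(s,0,0)=\tanh(s\log\kappa)$, every such method has worst-case error at least $\tanh(s\log\kappa)/81$. The exact IID rule on all readings has error at most $\min\{1,\frac14s\log\kappa\}$, by the tilting bound in Appendix A.1. The two bounds differ by a factor below 82. These methods may still help under particular priors.

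**Predicting covariates halves $\log\kappa$.** Suppose the network returns the joint predictive density of the next row $(x,y)$, again with logarithmic error at most $\varepsilon$. Let $\mathcal E_{\rm joint}$ be the resulting minimax error.

**Proposition 4 (Covariate head).** *For every table, query, $K\ge0$ and $\varepsilon>0$,*

$$
\tfrac1{81}\,\Phi_{\sqrt\kappa}(s,K,\varepsilon)\le\mathcal E_{\rm joint}(K,\varepsilon)\le3\,\Phi_{\sqrt\kappa}\big(s,K,2(K+1)\varepsilon\big).
$$

Both thresholds and both fixed-table rates therefore hold with $\sqrt\kappa$ in place of $\kappa$. The proof is in Appendix A.5.

**The accuracy exponent persists on typical tables.** The priors behind Theorem 1 depend on the table. To remove this dependence, draw the table and query from the repeated-measurement protocol under $\Pi$. Let $\mathcal C(K,\varepsilon)$ be the minimax value of $\mathbb E_{\rm rep}(\mathcal A-\widehat f_{\rm rep})^2$. By orthogonality, this is the excess Bayes risk that remains after repair.

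**Proposition 5 (Residual mismatch cost).** *Fix $m$, a common count $r\ge2$ and $\mathcal Y=\{0,1\}$. There is $c=c(m,r,\kappa)>0$ such that, for $0<\varepsilon\le1$,*

$$
\mathcal C(K,\varepsilon)\ge c\,\{\varepsilon/(n+K+1)\}^{2\alpha_\kappa}.
$$

*If $\varepsilon\downarrow0$, $K/\log(1/\varepsilon)\to\infty$ and $\log K=o(\log(1/\varepsilon))$, then $\mathcal C(K,\varepsilon)=\varepsilon^{2\alpha_\kappa+o(1)}$.*

The proof is in Appendix A.6.

## 5 Discussion

**Interpretation.** An exact IID predictor contains the correct answer for repeated measurements, but reaching it requires extrapolation. The positive results are information-theoretic. Our repair can make exponentially many calls in $K$, and it assumes accuracy on tied contexts, which some trained networks lack (Strebl and Jahn, 2026). The lower bounds hold even when this accuracy and unlimited computation are granted.

**Design implications.** Liu et al. (2026) propose training with site counts and within-site variation as separate inputs. Our results give a reason to intervene during training. Over $\mathcal P_\kappa$, no wrapper can substitute for this at realistic precision once $(\kappa-1)s$ is large. A covariate head lowers both thresholds, but the required accuracy remains exponential in $s$.

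**Future directions.** Each threshold is shown to be attained when the other resource is ample, and we have no closed form for their joint boundary. For average risk we establish the accuracy exponent, but not the two thresholds. Priors with known structure, such as additive Gaussian noise, may be easier to repair.

## A Proofs for identification and repair

For a signed measure $\varrho$, write $\|\varrho\|$ for its total variation norm and $\hat\varrho(z)=\int v^z\,d\varrho(v)$.

### A.1 Joint predictions from single calls

**Statement.** Fix the covariates of a list of rows and all but $t$ of their responses. Under the IID protocol, the conditional law of the missing responses satisfies

$$
\frac{\mathbb P(y_1,\dots,y_t)}{\mathbb P(0,\dots,0)}=\prod_{l=1}^t\frac{q_\Pi(y_l\mid x_l,\mathcal S_l)}{q_\Pi(0\mid x_l,\mathcal S_l)}.\tag{2}
$$

Here $\mathcal S_l$ contains all other rows, with the earlier missing responses set to $y_1,\dots,y_{l-1}$ and the later ones set to $0$. Substituting an $\varepsilon$-accurate network and normalizing changes the mean of any $[0,1]$-valued function by at most $t\varepsilon$.

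*Proof.* By exchangeability, $q_\Pi$ is the conditional law of any one response given the rest of the list. The product telescopes, as in Brook (1964).

Substitution multiplies the weights by $e^\ell$ with $|\ell|\le2t\varepsilon$. Under the tilt $e^{z\ell}$, $0\le z\le1$, the derivative of the mean is a covariance with $\ell$. Its magnitude is at most one quarter of the oscillation of $\ell$, hence at most $t\varepsilon$. ∎

### A.2 Identification

*Proof of Proposition 1.* By (2), the two priors give the same conditional law of responses given covariates, for every list length and almost all covariates. Draw $\theta\sim\Pi$ and $\theta'\sim\Pi'$ independently, and put

$$
w(x)=\frac{p_\theta(x)p_{\theta'}(x)}{\bar p(x)^2},\qquad
\xi(x,y)=w(x)p_\theta(y\mid x),\qquad
\xi'(x,y)=w(x)p_{\theta'}(y\mid x).
$$

Cross-multiplying the conditional laws gives $\mathbb E\prod_l\xi(x_l,y_l)=\mathbb E\prod_l\xi'(x_l,y_l)$ almost everywhere.

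Regard $\xi,\xi'$ as bounded random elements of $L^2([0,1]^d\times\mathcal Y)$. For every $\phi$ in this space, the bounded variables $\langle\xi,\phi\rangle$ and $\langle\xi',\phi\rangle$ have the same moments, hence the same law. The space is separable, so $\xi$ and $\xi'$ have the same law.

Since $w=\sum_y\xi(\cdot,y)$, for Borel sets $E_i$ the quantity

$$
\prod_i\int_{E_i}w(x)\prod_{j\le r_i}\frac{\xi(x,y_{ij})}{w(x)}\,dx
$$

is a bounded function of $\xi$ alone. It is continuous on $\{\xi\ge0,\ 0<w\le1\}$, by dominated convergence along almost everywhere convergent subsequences. Its expectation is therefore unchanged when $\xi'$ replaces $\xi$. As the $E_i$ are arbitrary, for almost all sites

$$
\mathbb E\prod_i w(x_i)\prod_jp_\theta(y_{ij}\mid x_i)=\mathbb E\prod_iw(x_i)\prod_jp_{\theta'}(y_{ij}\mid x_i).
$$

Dividing by $\mathbb E\prod_iw(x_i)$ shows that the conditional laws of readings given sites agree under the repeated-measurement protocol. Include $x_*$ as a site with one reading, and condition on the other readings. ∎

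### A.3 The upper bound

**Lemma 1 (Reduction to one variable).** *Let $0<\lambda<1$ and $\deg g\le K$. There is a polynomial $\mathsf P(v)=\sum_{|k|\le K}c_kv^{\mathbf s+k}$ in $m$ variables such that $\sum_k|c_k|\le\|g\|_1$ and*

$$
\max_{[\lambda,1]^m}|1-\mathsf P|\le\max_{t\in[\lambda,1]}|1-t^sg(t)|.
$$

*Proof.* Ignore coordinates with $s_i=0$. Let $W\sim\mathrm{Dirichlet}(\mathbf s)$ and $T\sim\mathrm{Gamma}(s)$ be independent, so that the $TW_i$ are independent $\mathrm{Gamma}(s_i)$ variables. Evaluating $\mathbb E\exp\{-T(W\cdot v-1)\}$ in two ways gives the Feynman parameter identity

$$
\mathbb E(W\cdot v)^{-s}=v^{-\mathbf s}.
$$

Set $\mathsf P(v)=v^{\mathbf s}\,\mathbb E\,g(W\cdot v)$. Then

$$
1-\mathsf P(v)=v^{\mathbf s}\,\mathbb E\big[(W\cdot v)^{-s}\{1-(W\cdot v)^sg(W\cdot v)\}\big].
$$

Since $W\cdot v\in[\lambda,1]$, the error bound follows. Each polynomial $\mathbb E(W\cdot v)^j$ has nonnegative coefficients summing to one, which gives the coefficient bound. ∎

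*Proof of the upper bound in Theorem 1.* Apply Appendix A.1 to the $|k|$ appended rows and the query. Each call has $n+|k|\le n+K$ context rows, and $|\tilde a_k-a_k|\le\delta$. The true $\nu$ therefore satisfies (1).

Let $(u,f)$ and $(u',f')$ be independent draws from two feasible measures. Put $v_i=u_iu_i'\in[\kappa^{-2},1]$. By (1),

$$
|\mathbb E\{(f-f')v^{\mathbf s+k}\}|\le2\delta\,\mathbb Ev^{\mathbf s+k}\le2\delta.
$$

Writing $1=(1-\mathsf P)+\mathsf P$ and applying Lemma 1 gives $|\mathbb Ef-\mathbb Ef'|\le\Phi_\kappa(s,K,2\delta)$. The midpoint is within half this distance of the true value. ∎

### A.4 The lower bound

The minimax theorem, applied on the weak-* compact unit ball of signed measures on $[\kappa^{-2},1]$, gives for $\varepsilon\ge0$

$$
\Phi_\kappa(s,K,\varepsilon)=\max\{\hat\varrho(0):\ \|\varrho\|\le1,\ |\hat\varrho(j)|\le\varepsilon\text{ for }j=s,\dots,s+K\}.\tag{3}
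$$

We turn a maximizer into two priors using two lemmas. The first realizes it as a difference of ratios.

**Lemma 2 (Factorization).** *Let $\varrho$ be a signed measure on $[\kappa^{-2},1]$ with $\|\varrho\|\le1$. There are positive measures $\mu_\pm,\mu'_\pm$ on $[\kappa^{-1},1]$ with the following property. Put $Z=\hat\mu_++\hat\mu_-$ and $B=(\hat\mu_+-\hat\mu_-)/Z$, and define $Z',B'$ likewise. Then, for real $j$,*

$$
B(j)-B'(j)=\frac{\hat\varrho(j)}{2Z(j)Z'(j)},\qquad Z(j),Z'(j)\ge1,\qquad Z(0)Z'(0)\le\frac{81}{16}.
$$

*Proof.* Let $*$ denote multiplicative convolution. Write a signed measure $\zeta$ on $[\kappa^{-2},1]$ as $\zeta=\omega-\delta_{1/\kappa}*\sigma$, where $\omega$ is its restriction to $[\kappa^{-1},1]$. Then $\sigma$ lives on $[\kappa^{-1},1)$, and $\|\sigma\|+\|\omega\|=\|\zeta\|$. Using Jordan decompositions, set

$$
\mu_+=\delta_1+\sigma^-,\qquad\mu_+'=\delta_1+\sigma^+,\qquad
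\mu_-=\delta_{1/\kappa}+\omega^-,\qquad\mu_-'=\delta_{1/\kappa}+\omega^+.
$$

Expanding gives

$$
\mu_+*\mu_-'-\mu_-*\mu_+'=\zeta+\mathcal N(\zeta),\qquad
\mathcal N(\zeta)=\sigma^-*\omega^+-\omega^-*\sigma^+.
$$

We have $\|\mathcal N(\zeta)\|\le\|\zeta\|^2/4$. Jordan parts are 1-Lipschitz in total variation, so on the ball $\|\zeta\|\le1/2$,

$$
\|\mathcal N(\zeta_1)-\mathcal N(\zeta_2)\|\le\|\sigma_1-\sigma_2\|\|\omega_1\|+\|\sigma_2\|\|\omega_1-\omega_2\|\le\tfrac12\|\zeta_1-\zeta_2\|.
$$

Thus $\zeta\mapsto\varrho/4-\mathcal N(\zeta)$ is a contraction of this ball into itself. At its fixed point, $\hat\mu_+\hat\mu_-'-\hat\mu_-\hat\mu_+'=\hat\varrho/4$, which gives the identity. The atoms at $1$ give $Z,Z'\ge1$. Finally, $Z(0)+Z'(0)=4+\|\zeta\|\le9/2$. ∎

The second lemma builds a signal that the observed readings reveal but that no smaller set of readings can detect. Let $\eta=(\eta_1,\dots,\eta_m)$ range over tuples of positive probability vectors on $\mathcal Y$, and write $L_Y(\eta)=\prod_{i,j}\eta_i(Y_{ij})$.

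**Lemma 3 (Hiding from fewer readings).** *For each $\tau\in(0,1)$ there are a finitely supported law $\mathsf Q$ for $\eta$ and a function $\psi$ with values $\pm1$ such that $\mathbb E_{\mathsf Q}[V\psi]=0$ for every polynomial $V$ of degree less than $n$, and*

$$
\mathbb E_{\mathsf Q}[L_Y\psi]\ge\tau\,\mathbb E_{\mathsf Q}[L_Y].
$$

*Proof.* Use affine coordinates on the product of simplices, and let $\mathcal V$ be the space of polynomials of degree less than $n$. The affine functions $\eta_i(y)$ are pairwise nonproportional, and each vanishes on a facet. If $V/L_Y$ is bounded, approaching each facet shows that $V$ is divisible by the corresponding power of $\eta_i(y)$ in $L_Y$. Then $L_Y$ divides $V$. Since $L_Y$ has degree $n$, this forces $V=0$ when $V\in\mathcal V$.

Consider the functionals $e_\eta:V\mapsto V(\eta)/L_Y(\eta)$. We have shown that their absolutely convex hull lies in no half-space of the finite-dimensional space $\mathcal V^*$. It is therefore all of $\mathcal V^*$.

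Fix $\eta^0$ and $T>1$. There is a finitely supported signed measure $\varsigma_1$ with $\|\varsigma_1\|\le1$ and $\int e_\eta\,d\varsigma_1=-Te_{\eta^0}$. Then $\varsigma=T\delta_{\eta^0}+\varsigma_1$ annihilates every $V/L_Y$. Its total mass is at least $(T-1)/(T+1)$ times its norm. Take $T$ large, $\mathsf Q\propto|\varsigma|/L_Y$ and $\psi=d\varsigma/d|\varsigma|$. ∎

*Proof of the lower bound in Theorem 1.* Write $\Phi=\Phi_\kappa(s,K,\varepsilon)$. Applying Lemma 2 to a maximizer of (3) gives

$$
|B(j)-B'(j)|\le\frac\varepsilon2\quad(s\le j\le s+K),\qquad B(0)-B'(0)\ge\frac8{81}\Phi.\tag{4}
$$

**The priors.** Choose disjoint neighborhoods $A_i$ of the sites. Their union $A$ excludes $x_*$ and has small volume $\beta$. Under $\Pi$, draw a scalar $u$ and a sign $H$ with

$$
\mathbb P(du,\,H=\pm1)\propto u^{-m}\mu_\pm(du).\tag{5}
$$

Let $\mathbb P_0$ be the law under which $\eta\sim\mathsf Q$ and $G$ is an independent fair sign. Given $(u,H)$, draw $(\eta,G)$ with density $1+\frac12HG\psi(\eta)$ relative to $\mathbb P_0$. These variables define the task as follows.

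- On $A_i$, the covariate density is $\sqrt\kappa\,u$ and the response law is $\eta_i$.
- Off $A$, the density is $(1-\beta\sqrt\kappa\,u)/(1-\beta)$. The response law is one of two fixed positive laws, with mean $(1+\tau G)/2$.

Define $\Pi'$ in the same way using $\mu'_\pm$. Both priors belong to $\mathcal P_\kappa$ for small $\beta$.

**The calls cannot separate them.** Consider any labeled list of at most $n+K+1$ rows, with $j$ rows in $A$ and response likelihood $L(\eta,G)$. Uniformly over such lists, its marginal likelihood under $\Pi$ is

$$
e^{O(\beta)}\,\kappa^{j/2}\,\frac{Z(j-m)}{Z(-m)}\,\mathbb E_0[L]\,\Big\{1+\tfrac12B(j-m)\chi\Big\},\qquad
\chi=\frac{\mathbb E_0[LG\psi]}{\mathbb E_0[L]}\in[-1,1].\tag{6}
$$

If $j<n$, then $\chi=0$ by Lemma 3. If no row lies outside $A$, then $\chi=0$ because $\mathbb E_0G=0$. In all remaining cases, $s\le j-m\le s+K$. By (4), the logarithms of the braced factors under the two priors differ by at most $\varepsilon/2$.

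The factors involving $Z$ do not depend on the responses, so they cancel from the IID rule. Hence $|\log q_\Pi-\log q_{\Pi'}|\le\varepsilon+O(\beta)$. For small $\beta$, the single network $\tilde q=(q_\Pi+q_{\Pi'})/2$ is $\varepsilon$-accurate for both priors.

**The correct answers differ.** The repeated-measurement likelihood contains $u^m$, so under $\Pi$

$$
\widehat f_{\rm rep}=\frac12+\frac\tau4\,B(0)\,\frac{\mathbb E_{\mathsf Q}[L_Y\psi]}{\mathbb E_{\mathsf Q}[L_Y]}+O(\beta).
$$

The two targets thus differ by at least $2\tau^2\Phi/81-O(\beta)$. Any repair given $\tilde q$ has expected error at least half this gap under one of the priors. Let $\beta\downarrow0$ and then $\tau\uparrow1$. ∎

### A.5 A covariate head

*Proof of Proposition 4.* If $(K+1)\varepsilon>1$, the upper bound is trivial, since $\Phi_{\sqrt\kappa}(s,K,\delta)\ge\min(1,\delta)$ by evaluation at $v=1$. Otherwise put $\delta=2(K+1)\varepsilon$.

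The chain rule gives the predictive density of the appended rows and the query row, given the table, with relative error at most $e^{(K+1)\varepsilon}-1\le\delta$. Sum over their responses, with and without the query response as a weight, and divide by $\kappa^{|k|/2}$. This estimates

$$
c\int u^{\mathbf s+k}f\,d\nu\qquad\text{and}\qquad c\int u^{\mathbf s+k}\,d\nu
$$

with the same relative error, where $c>0$ does not depend on $k$.

Take $g$ attaining $\phi=\Phi_{\sqrt\kappa}(s,K,\delta)$, and combine the estimates using the coefficients of Lemma 1 with $\lambda=\kappa^{-1}$. The results are within $c\phi$ of $c\widehat f_{\rm rep}$ and $c$, respectively. If $\phi\le1/4$, their ratio has error at most $2\phi/(1-\phi)\le3\phi$. If $\phi>1/4$, return $1/2$.

For the lower bound, let $\varrho$ maximize (3) for $\Phi_{\sqrt\kappa}$, so that it lives on $[\kappa^{-1},1]$. In Appendix A.4 take

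$$
\mu_+=\mu_-'=\delta_1+\varrho^+/2,\qquad\mu_-=\mu_+'=\delta_1+\varrho^-/2.
$$

Then $Z=Z'\ge2$, $Z(0)\le5/2$ and $B-B'=\hat\varrho/Z$, so (4) holds. Since $Z=Z'$, the entire log marginal likelihoods in (6) differ by at most $\varepsilon/2+O(\beta)$. A joint predictive density is a ratio of two marginal likelihoods, so the rest of the proof is unchanged. ∎

### A.6 Typical tables

*Proof of Proposition 5.* The upper bound follows from the pointwise bound in Proposition 3(c). The same repair works at every table, and it is measurable because the two linear program values are semicontinuous in their data.

For the lower bound, put $N=n+K+1$. Apply Lemma 2 to a maximizer for $\Phi_\kappa(1,N,\varepsilon/N)$. By (10) below,

$$
|B(j)-B'(j)|\le\frac\varepsilon{2N}\quad(1\le j\le N),\qquad
B(0)-B'(0)\ge\frac8{81}\Big(\frac\varepsilon{2N}\Big)^{\alpha_\kappa}.
$$

Fix a set $A$ of small volume $\beta=\beta(\kappa)>0$, and split it into $M$ equal cells. Draw a fair sign $G$. Independently for each cell $c$, draw $(u_c,H_c)$ from (5) with $m=1$.

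Let $\mathsf Q$ give masses $\frac14,\frac12,\frac14$ to $\eta=\frac14,\frac12,\frac34$, and let $\psi=1,-1,1$ at these points. Then $\mathbb E_{\mathsf Q}\psi=\mathbb E_{\mathsf Q}[\eta\psi]=0$, while $\mathbb E_{\mathsf Q}[\eta^r\psi]>0$ by strict convexity. Draw the $\eta_c$ conditionally independently from $(1+\frac12GH_c\psi)\mathsf Q$. The task is as follows.

- On cell $c$, set $p_\theta(x)=\sqrt\kappa\,u_c$ and $p_\theta(1\mid x)=\eta_c$.
- Off $A$, set $p_\theta(x)=(1-\beta\sqrt\kappa\,\bar u)/(1-\beta)$ and $p_\theta(1\mid x)=\frac12+\frac G4$, where $\bar u=M^{-1}\sum_cu_c$.

Define $\Pi'$ using $\mu'_\pm$. Both priors lie in $\mathcal P_\kappa$ for every $M$.

A call occupies at most $N$ cells. Deleting their terms from $\bar u$ changes the likelihood by a factor $1+O(N^2/M)$. The resulting off-$A$ covariate factor is independent of $G$ and of the occupied cells, so it cancels.

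Given $G$, a cell with $j$ rows contributes $1+\frac12GB(j-1)\chi_c$, apart from factors that are free of the responses or common to both priors. Here $|\chi_c|\le1$, and $\chi_c=0$ when $j=1$. At most $N/2$ cells have $j\ge2$. The two IID rules therefore differ in logarithm by at most $\varepsilon/2+o(1)$ as $M\to\infty$. For large $M$, $q_\Pi$ is $\varepsilon$-accurate for both priors.

Now consider the event that $X_1\in A$, all its readings equal $1$, and the other sites and the query lie outside $A$. On this event, the correct posterior odds for $G=1$ are

$$
\{1+o(1)\}\,\Lambda\,\frac{1+B(0)\chi/2}{1-B(0)\chi/2},\qquad
\chi=\frac{\mathbb E_{\mathsf Q}[\eta^r\psi]}{\mathbb E_{\mathsf Q}[\eta^r]}>0.
$$

The factor $\Lambda\in[3^{-n},3^n]$ comes from the other readings and is common to both priors. For large $M$, the two targets thus differ by at least $c(m,r)\{B(0)-B'(0)\}$.

Both sampling laws have density at least $\kappa^{-(m+1)/2}4^{-n}$, and the event has positive reference measure depending only on $m,r,\kappa$. Integrate $(\mathcal A-t)^2+(\mathcal A-t')^2\ge(t-t')^2/2$ over the event, where $t,t'$ are the two targets. ∎

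## B Proofs for the thresholds

We bound $\Phi_\kappa$ and apply Theorem 1. Throughout, $\lambda=\kappa^{-2}$ and $P(v)=v^sg(v)$. A prime indicates that $\kappa$ is replaced by some $\kappa'\in(1,\kappa)$.

### B.1 Context length

Note that $\Phi_\kappa(s,K,\varepsilon)\downarrow\Phi_\kappa(s,K,0)$ as $\varepsilon\downarrow0$. Put $N=s+K$. The methods in this subsection are classical (Luxemburg and Korevaar, 1971; Kemperman and Lorentz, 1979). We give the arguments to obtain explicit constants.

*Proof of Proposition 2(a).* Suppose $|1-P|\le1/2$ on $[\lambda,1]$. Put $\kappa'=\kappa(1-s^{-2/3})$. The hypothesis and $K\ge0$ give $2\kappa s^{-2/3}\le\kappa-1$, so $\kappa'>1$. Set

$$
\rho=\frac{\kappa'-1}{\kappa'+1},\qquad v(\xi)=\frac{(1+\rho\xi)(1+\rho/\xi)}{(1+\rho)^2}.
$$

This map sends the unit circle to $[\lambda',1]$. The polynomial $\xi^NP(v(\xi))$ is bounded by $3/2$ on the circle and has a zero of order at least $s$ at $-\rho$. Also $v(-e^{-t})=\lambda$, where $\sinh^2(t/2)=(\lambda'-\lambda)/(1-\lambda')$ and $\rho<e^{-t}<1$. The Schwarz lemma gives

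$$
|P(\lambda)|\le\tfrac32e^{Nt}\Big(\frac{e^{-t}-\rho}{1-\rho e^{-t}}\Big)^s\le\tfrac32e^{-(\kappa's-N)t}.
$$

The second inequality uses

$$
\log\frac{1-\rho e^{-t}}{e^{-t}-\rho}=t+2\sum_{j\ge1}\frac{\rho^j\sinh(jt)}j\ge\kappa't.
$$

Here $\kappa's-N\ge\kappa s^{1/3}$. Moreover, $\sinh^2(t/2)\ge2s^{-2/3}/\kappa^2$, and this lower bound is less than one, so $t\ge\sqrt2\,s^{-1/3}/\kappa$. Thus $|P(\lambda)|\le\frac32e^{-\sqrt2}<\frac12$, a contradiction. Hence $\Phi_\kappa(s,K,0)\ge1/2$. ∎

*Proof of Proposition 2(b).* Let $\varrho$ maximize (3) at $\varepsilon=0$. The entire function $\hat\varrho$ vanishes at $s,\dots,N$ and satisfies $|\hat\varrho(z)|\le\max(1,\kappa^{-2\operatorname{Re}z})$. For $y>0$ and $|\xi|<1$, put

$$
z=\frac{2y\xi}{1-\xi^2},\qquad\varphi=y\,\frac{1-\xi}{1+\xi}.
$$

Both $\varphi$ and $\varphi+2z=y(1+\xi)/(1-\xi)$ have positive real part. Hence $\hat\varrho(z)\kappa^{-\varphi}$ is bounded by one on the unit disc. It vanishes at $\xi=\exp\{-\operatorname{arsinh}(y/j)\}$ for $s\le j\le N$. Dividing by the corresponding Blaschke factors and evaluating at zero gives

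$$
\log\Phi_\kappa(s,K,0)\le y\log\kappa-\sum_{j=s}^N\operatorname{arsinh}(y/j).\tag{7}
$$

Use $\operatorname{arsinh}x\ge x-x^3/6$, $\sum_{j=s}^Nj^{-1}\ge\log(N/s)$ and $\sum_{j\ge s}j^{-3}\le3/(2s^2)$. The right side of (7) is then at most $-y\Delta+y^3/(4s^2)$. Take $y=s\sqrt\Delta$. ∎

*Proof of Proposition 2(c).* In (7), take $y=Ky_0$ with $y_0=1/\sinh(\log\kappa)$. After division by $K$, the right side tends to

$$
y_0\log\kappa-\int_0^1\operatorname{arsinh}(y_0/x)\,dx=-\operatorname{arsinh}y_0=\log\frac{\kappa-1}{\kappa+1}.
$$

For the lower bound, use the map $v(\xi)$ above with $\kappa'=\kappa$. The polynomial $\xi^N\{1-P(v(\xi))\}$ has modulus $\rho^N$ at $-\rho$. By the maximum principle, $\max_{[\lambda,1]}|1-P|\ge\rho^N$. ∎

### B.2 Accuracy

**The slit disc.** Let $\Omega=\{|w|<1\}\setminus[\lambda,1)$ and $a=2\arctan(1/\kappa)$. The map

$$
w=\frac{\cos\zeta-\cos a}{\cos\zeta+\cos a}
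$$

takes the strip $0<\operatorname{Re}\zeta<\pi/2$ conformally onto $\Omega$. It sends the left edge to the slit, the right edge to the circle and $a$ to $0$. The harmonic measure of the circle and the Green function with pole at $0$ are

$$
h=\frac2\pi\operatorname{Re}\zeta,\qquad
\mathcal G=\log\Big|\frac{\sin(a+\zeta)}{\sin(a-\zeta)}\Big|.
$$

In particular, $h(0)=\alpha_\kappa$.

For real $\zeta=b\in(0,a)$, write $\mathcal G_0(b)$ for the value of $\mathcal G$. Since $\mathcal G_0'(b)=\sin2a/(\sin^2a-\sin^2b)$ and $\pi\cot a=\gamma_\kappa$,

$$
\mathcal G_0(b)\ge\frac{2b}\pi\gamma_\kappa,\qquad
\mathcal G_0(b)\sim\frac{2b}\pi\gamma_\kappa\quad(b\downarrow0).\tag{8}
$$

*Proof of Proposition 3(a).* Let $\varepsilon=e^{-L}$ with $L=\gamma s$, and choose $\kappa'$ with $\gamma<\gamma_{\kappa'}$. Suppose $\Phi_\kappa(s,K,\varepsilon)<1/2$. Then some $P$ satisfies $|1-P|<1/2$ on $[\lambda,1]$ and $|P|\le\|g\|_1\le e^L/2$ on the unit circle.

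Since $P$ vanishes to order $s$ at zero, $\log|P|-Lh+s\mathcal G$, formed for the domain $\Omega'$, is subharmonic there. Its boundary values are at most $\log(3/2)$. The point $w=\lambda$ lies in $\Omega'$ and corresponds to some $b\in(0,a')$ depending only on $\kappa,\kappa'$. The maximum principle and (8) give

$$
|P(\lambda)|\le\tfrac32\exp\Big\{\frac{2b}\pi(L-\gamma_{\kappa'}s)\Big\}.\tag{9}
$$

For large $s$, this contradicts $|P(\lambda)|>1/2$, whatever the value of $K$. ∎

For the example in Section 3.2, take $\kappa'=1.9$. Then $b>0.33$, $\gamma_{\kappa'}s>1631$ and $L<1612$, so (9) is below $1/2$.

**A lower bound for every $s$.** For $0<\varepsilon\le1$,

$$
\Phi_\kappa(s,K,\varepsilon)\ge(\varepsilon/2)^{\alpha_\kappa}.\tag{10}
$$

Indeed, let $\phi$ be the objective value of any $g$. Evaluation at $v=1$ gives $\phi\ge\varepsilon$. Thus $|1-P|\le\phi$ on the slit and $|1-P|\le2\phi/\varepsilon$ on the circle. The maximum principle for $\log|1-P|-h\log(2/\varepsilon)$, evaluated at zero, gives $1\le\phi(2/\varepsilon)^{\alpha_\kappa}$.

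**Lemma 4 (Matching upper bound).** *For $0<b<a$ and $\eta>0$, there is $C=C(\kappa,b,\eta)$ such that, for all $s\ge1$, $L\ge0$ and $K\ge CL$,*

$$
\Phi_\kappa(s,K,e^{-L})\le C\Theta,\qquad
\Theta=\exp\Big\{-\Big(\frac{2b}\pi-\eta\Big)L+\big(\mathcal G_0(b)+\eta\big)s\Big\}.
$$

*Proof.* We first fix geometry that does not depend on $s,L,K$. The level set $J=\{\mathcal G=\mathcal G_0(b)\}$ is an analytic Jordan curve in $\Omega$ surrounding zero. The identity

$$
|\sin(a\pm(x+iy))|^2=\sin^2(a\pm x)+\sinh^2y
$$

shows that $\mathcal G<\mathcal G_0(b)$ when $\operatorname{Re}\zeta<b$. Hence $h\ge2b/\pi$ on $J$.

For $R>1$, let $h_R,\mathcal G_R$ be the corresponding functions on $\{|w|<R\}\setminus[\lambda,R)$. They are given by the formulas above with $w/R$ and $\lambda/R$. Fix $R$ close enough to one that

$$
h_R\ge2b/\pi-\eta/2,\qquad\mathcal G_R\le\mathcal G_0(b)+\eta\qquad\text{on }J.
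$$

Put $R_1=(1+R)/2$. Let $D$ be a closed neighborhood of $[\lambda,R]$ of radius $\delta$. The function $h_R$ extends continuously by zero to the slit. We can therefore fix $\delta$ so that $h_R\le\eta/2$ on $D\cap\{|w|\le R_1\}$ and $D$ lies strictly outside $J$.

Now let $\varrho$ maximize (3) with $\varepsilon=e^{-L}$, and define

$$
S(w)=\int\frac{d\varrho(v)}{w-v},\qquad
T(w)=\sum_{j<s}\hat\varrho(j)w^{-j-1},\qquad
\Gamma=S-T,\qquad M=\max_D|T|.
$$

On $\partial D$, we have $|\Gamma|\le M+1/\delta$. For $|w|\ge R_1$ and $K\ge L/\log R_1$,

$$
|\Gamma(w)|=\Big|\sum_{j\ge s}\hat\varrho(j)w^{-j-1}\Big|\le\frac{e^{-L}+R_1^{-K}}{R_1-1}\le\frac{2e^{-L}}{R_1-1}.
$$

The pole of $\Gamma$ at zero has order at most $s$. Therefore $\log|\Gamma|+Lh_R-s\mathcal G_R$ extends subharmonically to $\{|w|<R\}\setminus D$.

At boundary points with $|w|\ge R_1$, this function is at most $\log\{2/(R_1-1)\}$. At the other boundary points it is at most $\log(M+1/\delta)+\eta L/2$. The maximum principle gives

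$$
\max_J|\Gamma|\le C_1(1+M)\Theta.
$$

Since $S$ is analytic inside $J$, Cauchy's formula gives

$$
T(w)=\frac1{2\pi i}\oint_J\frac{\Gamma(z)}{z-w}\,dz\quad(w\in D),\qquad
\hat\varrho(0)=-\frac1{2\pi i}\oint_J\Gamma(z)\,dz.
$$

The first identity implies $M\le C_2(1+M)\Theta$. If $C_2\Theta\le1/2$, then $M\le1$, and the second identity gives $\hat\varrho(0)\le C_3\Theta$. Otherwise $\hat\varrho(0)\le1<2C_2\Theta$. ∎

*Proof of Proposition 3(b) and (c).* A repair may use fewer spare rows than it is allowed. With $C$ from Lemma 4, use

$$
K_0=\lceil C\log(1/\varepsilon)\rceil,\qquad L=\log(1/\varepsilon)-\log(2K_0+2).
$$

For small $\varepsilon$ we have $L\ge0$, and Theorem 1 bounds the error by $C\Theta/2$.

For (b), take $\varepsilon=e^{-\gamma s}$. Since $\gamma>\gamma_\kappa$, (8) lets us choose $b$ and $\eta$ with $(2b/\pi-\eta)\gamma>\mathcal G_0(b)+\eta$. Then $\Theta$ decays exponentially in $s$. Enlarging the constant covers small $s$.

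For (c), fix $s$ and take $b$ arbitrarily close to $a$ and $\eta$ arbitrarily small. Since $2a/\pi=\alpha_\kappa$, the error is at most $\varepsilon^{\alpha_\kappa-o(1)}$. Equation (10) and Theorem 1 give the matching lower bound. ∎
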